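# Dynamic principal component analysis under unknown smooth noise: identification and minimax rates from rough eigenvalue gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic principal component analysis describes a multivariate process by smoothly rotating eigenvectors whose eigenvalues may cross and jump. Under noise of unknown covariance, the eigenvectors of the observed process differ from those of the signal. We show that irregular eigenvalues make the signal eigenvectors recoverable. The dimension is fixed, the signal rank is known, the eigen-frame is $C^\beta$, and the noise covariance is an arbitrary $C^\gamma$ function with $\gamma\le\beta$. Where the noise covariance is positive definite, a signal eigenvector is identified at a time point if and only if none of its eigenvalue gaps is $C^\gamma$ near that point. Suppose that $n$ subjects are observed at $m$ equally spaced times, with bounded fourth moments and arbitrary within-subject dependence, and that every gap fluctuates locally by at least order $h^H$ at scale $h$, where $0\le H<\gamma$. The minimax integrated squared error is then of order $(m^{-2\gamma}+n^{-1})^{1-H/\gamma}$, and it is attained without knowledge of $H$. We also determine the minimax rate for independent observations with $4+2/\beta$ bounded moments, when the gaps fluctuate at the exact order $h^H$ with $0<H<\min(\gamma,1)$. This rate has an elbow at $\gamma-H=\beta/(2\beta+1)$ and tends to zero even with one observation per time point.

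*Keywords:* Commutator; eigenvalue gap; identifiability; measurement error; minimax rate; roughness

## 1. Introduction

Principal component analysis is usually meant to describe a signal, but it is applied to measurements that also contain noise. If the noise covariance is a multiple of the identity, the signal and the measurements share their eigenvectors. Otherwise they generally do not, and a single covariance matrix gives no way to separate the two. For longitudinal data the noise covariance may also change over time, so the nuisance parameter is an entire matrix-valued function.

Shao and Yao (2025) introduced a dynamic model in which the eigen-frame is smooth while the eigenvalues may be discontinuous and change order. With $n$ subjects, $m$ time points and eigenvalues that are distinct on the grid, they estimated a twice differentiable frame at the rate $m^{-4}+n^{-1}$. They noted that signal and noise cannot be separated without further assumptions, and therefore took the observed process as their target. Hu and Yao (2024) allowed measurement error but assumed it to be isotropic.

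We show that the distinctive feature of Shao and Yao's model, smooth directions with irregular variances, gives access to the signal. Apart from smoothness in time, we place no structure on the noise covariance. It need not be diagonal or small, and it need not commute with the signal covariance. What matters about an eigenvalue gap is then its distance from the smooth functions. A large constant gap identifies nothing, while a Brownian gap identifies the eigenvectors even at the times where it vanishes.

Changing variances have long been used to identify a *constant* mixing matrix (Pham and Cardoso, 2001, Rigobon, 2003, Lewis, 2021), and Bachoc et al. (2022) give large-sample theory for that setting. The closest work is Pfister et al. (2019), who keep the mixing matrix constant and remove noise that is stationary within known groups by subtracting covariance matrices. In our problem both the directions and the noise covariance vary nonparametrically, so no subtraction removes the noise exactly.

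We borrow several other ideas. That roughness determines the coefficient of a rough function is familiar from rough path theory (Friz and Shekhar, 2013, Hairer and Pillai, 2013). Maehara and Murota (2011) diagonalize matrices through their approximate commutant, and Chen and Hurvich (2006) estimate cointegrating subspaces from tapered, averaged periodograms. Elbows caused by quadratic functionals go back to Bickel and Ritov (1988), and our two-scale lower bound is in the spirit of Kennedy et al. (2024).

In summary, we obtain three results for fixed dimension and known rank. First, we characterize identifiability for each eigenvector at each time where the noise covariance is positive definite. Second, under a quantitative form of the same condition, we find the minimax rate for longitudinal data. The eigenvalues need not be continuous or distinct, and for $H=0$ and $\gamma=2$ the rate is again $m^{-4}+n^{-1}$. Third, under a two-sided roughness condition, we find the minimax rate for observations that are independent over time. In both cases the upper and lower bounds agree up to constants, and the loss requires one labelling of the components over the whole time interval.

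## 2. Model and motivation

### 2.1. Model setup

Write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $\gamma>0$, the space $C^\gamma$ consists of functions with $\lceil\gamma\rceil-1$ derivatives, the last of which is Hölder of order $\gamma-\lceil\gamma\rceil+1$. Its norm is the sum of that Hölder constant and the supremum norms of the function and these derivatives.

Let $X(t)=X^*(t)+\varepsilon(t)$, $t\in[0,1]$, be a centered process in $\mathbb R^d$, $d\ge2$, with $X^*(t)$ and $\varepsilon(t)$ uncorrelated. Its covariance is

$$
\Sigma(t)=\sum_{k=1}^r\lambda_k(t)\Pi_k(t)+\Psi(t),\qquad \Pi_k=e_ke_k^T. \tag{1}
$$

Here $1\le r\le d$ is known, and the eigen-frame $P=(e_1,\dots,e_r)\in C^\beta$ has orthonormal columns. The eigenvalues $\lambda_k$ are nonnegative and bounded. The noise covariance $\Psi\in C^\gamma$ is positive semidefinite, and $0<\gamma\le\beta$. We call such a triple $(P,\lambda,\Psi)$ a *representation* of $\Sigma$.

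Put $\Pi_0=I_d-PP^T$ and $\lambda_0=0$. Let $\mathcal I=\{0,\dots,r\}$ if $r<d$, and $\mathcal I=\{1,\dots,d\}$ if $r=d$. A *gap* is a function $\lambda_k-\lambda_l$ with $k\ne l$ in $\mathcal I$.

We observe centered vectors $X_i(t_j)$ with covariance $\Sigma(t_j)$, where $i\le n$, $j\le m$ and $t_j=j/m$. There are two designs.

- In the **longitudinal design**, subjects are independent and the dependence within a subject is arbitrary.
- In the **independent design**, all $N=nm$ vectors are independent. The case $n=1$ is allowed.

Let $\widehat\Sigma_j=n^{-1}\sum_iX_i(t_j)X_i(t_j)^T$. With $\mathcal G$ the group of $r\times r$ signed permutation matrices, the loss is

$$
\mathcal L(\widehat P,P)=\min_{G\in\mathcal G}\int_0^1\|\widehat P(t)-P(t)G\|^2dt .
$$

The same $G$ must serve for all $t$, so each component has to be followed through every crossing. Distinct elements of $\mathcal G$ satisfy $\|PG-PG'\|\ge2$.

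### 2.2. Motivation and reformulation

Let $(\tilde P,\tilde\lambda,\tilde\Psi)$ be a second triple, with $\tilde\Sigma$ defined as in (1), and put

$$
D=\sum_k\lambda_k\Pi_k-\sum_i\tilde\lambda_i\tilde\Pi_i=(\tilde\Psi-\Psi)+(\Sigma-\tilde\Sigma).
$$

Write $[A,B]=AB-BA$. The second sum commutes with each $\tilde\Pi_i$ and annihilates $\tilde\Pi_0$. Hence, for $1\le k,i\le r$ and $l\in\mathcal I\setminus\{k\}$,

$$
(\lambda_k-\lambda_l)\,\Pi_k\tilde\Pi_i\Pi_l=\Pi_k[D,\tilde\Pi_i]\Pi_l,\qquad
\lambda_k\,\Pi_k\tilde\Pi_0=\Pi_kD\tilde\Pi_0 . \tag{2}
$$

The second identity is trivial when $r=d$. If $\tilde\Sigma=\Sigma$, the right sides are smooth. A rough gap multiplied by a nonvanishing smooth function is still rough, so the matrices that multiply the gaps must vanish. This forces the two frames to agree.

There is also a linear formulation. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. For $W\in\mathbb S$,

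$$
[W,\Sigma]=\sum_{k\ne l\in\mathcal I}(\lambda_l-\lambda_k)\Pi_kW\Pi_l+[W,\Psi]. \tag{3}
$$

Let $\mathcal K(P)\subset\mathbb S$ be the subspace of matrices that have every column of $P$ as an eigenvector. The orthogonal projection onto $\mathcal K(P)^\perp$ is $\mathcal R(P)W=\sum_{k\ne l}\Pi_kW\Pi_l$. The rough part of (3) vanishes on $\mathcal K(P)$. We can therefore estimate this subspace by looking for smooth curves $W$ whose commutator with $\Sigma$ has little high-frequency energy.

## 3. Dynamic principal components estimation

### 3.1. Longitudinal data

Given $\gamma$ and a radius $L$, minimize

$$
\sum_{j=1}^m\Big\|\widehat\Sigma_j-\sum_{k=1}^r\tilde\lambda_{kj}\tilde\Pi_k(t_j)-\tilde\Psi(t_j)\Big\|^2 \tag{4}
$$

over real arrays $\tilde\lambda$, frames with $\|\tilde P\|_{C^\gamma}\le L$, and symmetric $\tilde\Psi$ with $\|\tilde\Psi\|_{C^\gamma}\le L$. The array can be profiled out, and the remaining sets are compact in the uniform norm, so a minimizer exists. Denote its frame by $\widehat P_{\rm LS}$. Here and below, ties are broken measurably.

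### 3.2. Independent observations

Independence allows sampling error to be averaged over time. We use two scales: a short scale $h$ at which the gaps dominate the noise covariance, and a longer scale $b$ over which the frame is nearly polynomial. For a roughness exponent $0<H<\min(\gamma,1)$, define

$$
\rho_1=2+\frac1\beta+\frac{2H}{\gamma-H},\qquad
\rho_2=1+\frac1{2\beta}+\frac{4H+1}{2(\gamma-H)},
$$

$$
\delta=\max\{m^{-(\gamma-H)},\,N^{-1/\rho_1},\,N^{-1/\rho_2}\}. \tag{5}
$$

With a large integer constant $K$, set

$$
b=1/\lceil\delta^{-1/\beta}\rceil,\qquad \ell=\lceil Km\delta^{1/(\gamma-H)}\rceil\ge K,\qquad h=\ell/m .
$$

If $r=d-1$, append a zero coordinate to the data and increase $d$ by one. Then $\Pi_0$ is either zero or of rank at least two.

Divide $(0,1]$ into windows $J=(t_*,t_*+b]$. On a given window write $u=(t-t_*)/b$ and $u_j=(t_j-t_*)/b$. Fix a $C^\infty$ taper $\chi$ supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. For matrix-valued or scalar sequences on $\mathbb Z$, let $\langle x,y\rangle_*=(mb)^{-1}\sum_j\operatorname{tr}(x_j^Ty_j)$, with norm $\|\cdot\|_*$.

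Let $T$ be the convolution operator, acting entrywise, whose Fourier multiplier on $(-\pi,\pi]$ is $1_{\mathcal F}-1_{\mathcal F'}$, where

$$
\mathcal F=\{\theta:(K\ell)^{-1}\le|\theta|\le K/\ell\},\qquad \mathcal F'=\mathcal F+\pi \pmod{2\pi}.
$$

Independent errors have a flat expected periodogram, so the second band cancels their contribution to the first.

Let $\mathcal W$ be the space of $\mathbb S$-valued polynomials in $u$ of degree at most $p=\lceil\beta\rceil-1$, with the $L^2[0,1]$ norm $\|\cdot\|_2$. Define a symmetric bilinear form on $\mathcal W$ by

$$
y_W(j)=\chi(u_j)[W(u_j),\widehat\Sigma_j],\qquad
\widehat B(W,W')=h^{-2H}\langle Ty_W,y_{W'}\rangle_* .
$$

**Algorithm 1** (band-pass estimator $\widehat P_{\rm BP}$). Steps 1–3 are carried out on each window.

1. Restrict $\widehat B$ to constant polynomials. Let $V\subset\mathbb S$ be the span of the eigenvectors belonging to its $r(r-1)/2+r(d-r)$ largest eigenvalues.
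2. For $U\in V^\perp$, find the $V$-valued $\widehat F_U\in\mathcal W$ such that $\widehat B(U-\widehat F_U,F)=0$ for all $V$-valued $F\in\mathcal W$. If this linear system is singular, set $\widehat F_U=0$.
3. Let $\widehat{\mathcal R}_t$ be the projection onto the orthogonal complement of $\{U-\widehat F_U(u):U\in V^\perp\}$. Choose a frame $\check P(t)$, zero in any appended coordinate, that minimizes $\|\mathcal R(\check P(t))-\widehat{\mathcal R}_t\|_{\rm op}$.
4. Set $\widehat P_{\rm BP}(b)=\check P(b)$. Proceeding from left to right, let $\widehat P_{\rm BP}(t)$ be the element of $\check P(t)\mathcal G$ nearest to $\widehat P_{\rm BP}(t_*)$. On the first window use $\widehat P_{\rm BP}(b)$ as the reference.

The last step is the recursive choice of representatives of Shao and Yao (2025), applied to windows.

## 4. Theoretical properties

Say that $e_k(t_0)$ is *identified* if every representation of $\Sigma$ has $\pm e_k(t_0)$ among the columns of its frame at $t_0$.

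**Theorem 1.** *Let $(P,\lambda,\Psi)$ be a representation, $1\le k\le r$ and $t_0\in[0,1]$. If no gap $\lambda_k-\lambda_l$, $l\in\mathcal I\setminus\{k\}$, is $C^\gamma$ on a neighborhood of $t_0$, then $e_k(t_0)$ is identified. If $\Psi(t_0)$ is positive definite, this condition is also necessary.*

An isolated jump thus carries information only at the time of the jump. Under positive definite noise, the whole frame is identified exactly when no gap is $C^\gamma$ on any interval.

To quantify this condition, let $\Delta_ag(t_j)=g(t_{j+a})-g(t_j)$. For an interval $J\subset[0,1]$, define

$$
v_i(g;J,a)^2=\frac1{m|J|}\sum_{j:\;t_j,\,t_{j+ia}\in J}\{\Delta_a^ig(t_j)\}^2 .
$$

Put $q=\lceil\gamma\rceil$ and fix $L\ge2$. Constants $c,C>0$ depend only on $d,\beta,\gamma,H,L$.

**Assumption 1.** $\|P\|_{C^\beta}\le L$, $\|\Psi\|_{C^\gamma}\le L$, $0\le\lambda_k\le L$ and $E\|X_i(t_j)\|^4\le L$.

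**Assumption 2.** For every gap $g$, every $h\in[L/m,1/L]$ and every interval with $|J|\ge Lh^{1-H/\gamma}$,

$$
\max_{1\le a\le mh}v_q(g;J,a)\ge h^H/L .
$$

This condition is one-sided. Gaps may vanish at grid points, may be discontinuous, and may differ in their degree of roughness. For example, a fixed nonconstant periodic sequence in $j$, such as a weekday effect, added to a Lipschitz trend satisfies it with $H=0$ and $L$ large.

**Theorem 2.** *Let $0\le H<\gamma\le\beta$, and let $\Theta_1$ be the class of longitudinal models satisfying Assumptions 1 and 2. For all $m,n$,*

$$
\sup_{\Theta_1}E\,\mathcal L(\widehat P_{\rm LS},P)\le C\,(m^{-2\gamma}+n^{-1})^{1-H/\gamma}.
$$

*There is $L_0=L_0(d,\beta,\gamma,H)$ such that, for $L\ge L_0$,*

$$
\inf_{\widehat P}\sup_{\Theta_1}E\,\mathcal L(\widehat P,P)\ge c\,(m^{-2\gamma}+n^{-1})^{1-H/\gamma}.
$$

*The lower bound holds already when the signal and noise are independent Gaussian processes.*

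The estimator does not use $H$ or $\beta$. Rougher gaps give faster rates, and the exponent tends to zero as $H\uparrow\gamma$, in agreement with Theorem 1.

For the independent design we prescribe the order of the fluctuations from both sides. Let $w(h)=h\exp\{\sqrt{\log(1/h)}\}$.

**Assumption 3.** For every gap $g$, every lag $a\ge1$ with $a/m\le1/L$ and every interval with $|J|\ge w(a/m)$,

$$
L^{-1}(a/m)^H\le v_1(g;J,a)\le L(a/m)^H .
$$

**Theorem 3.** *Let $0<H<\min(\gamma,1)$ and $\gamma\le\beta$. Let $\Theta_2$ be the class of independent-design models satisfying Assumptions 1 and 3 and $E\|X_i(t_j)\|^{4+2/\beta}\le L$. With $\delta$ as in (5) and a suitable constant $K$, for all $m,n$,*

$$
\sup_{\Theta_2}E\,\mathcal L(\widehat P_{\rm BP},P)\le C\delta^2 .
$$

*For $L\ge L_0(d,\beta,\gamma,H)$, every estimator has maximal risk at least $c\delta^2$ over the Gaussian models in $\Theta_2$.*

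The minimax risk is therefore of order

$$
m^{-2(\gamma-H)}+
\begin{cases}
N^{-2/\rho_1},&\gamma-H\ge\beta/(2\beta+1),\\
N^{-2/\rho_2},&\gamma-H<\beta/(2\beta+1).
\end{cases}
$$

The first term reflects exact non-identifiability on the grid. When $N^{-2/\rho_2}$ dominates in the second case, $Nh^{2H+1}\to0$. The eigenvalue fluctuations that carry the information are then smaller than the sampling error at their own scale, and the estimator uses only their aggregate energy. For $\beta=\gamma=2$ and $H=1/2$, Theorems 2 and 3 give $m^{-3}+n^{-3/4}$ and $m^{-3}+N^{-12/19}$, respectively.

The roughness conditions average over windows longer than the lag, so that random paths satisfy them without logarithmic losses. The next result includes exponentials of fractional Brownian motions, as used in volatility modelling (Gatheral, Jaisson and Rosenbaum, 2018). The theorems then apply conditionally on the eigenvalue paths.

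**Proposition 1.** *Let $Z$ consist of $r$ independent standard fractional Brownian motions with Hurst index $H<\min(\gamma,1)$. Let $\lambda=\Phi(Z)$, where $\Phi:\mathbb R^r\to(0,\infty)^r$ is twice continuously differentiable with everywhere invertible Jacobian. For each $\epsilon>0$ there is $L$ such that, for every $m$, Assumptions 2 and 3 and the bound $\lambda_k\le L$ hold with probability at least $1-\epsilon$.*

These results concern directions. A small smooth multiple of $\Pi_k$ can be moved from a positive definite $\Psi$ into the signal, so the levels of the signal eigenvalues, and in general their $L^p$ ranking, are not identified. We make no computational claim for the nonconvex problem (4), and the tuning of Algorithm 1 uses $\beta,\gamma,H$ and $L$.

## Appendix A: Identification and stability of the eigen-frame

**Proof of Theorem 1.** Take a second representation of $\Sigma$. The right sides of (2) are $C^\gamma$. If an entry of $\Pi_k\tilde\Pi_i\Pi_l$ or of $\Pi_k\tilde\Pi_0$ were nonzero at $t_0$, division by that entry would make one of the gaps $\lambda_k-\lambda_l$ a $C^\gamma$ function near $t_0$. All these matrices therefore vanish at $t_0$.

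Since $\Pi_k\tilde\Pi_0=0$, some $i$ has $e_k^T\tilde e_i\ne0$. The identity

$$
\|\Pi_k\tilde\Pi_i\Pi_l\|=|e_k^T\tilde e_i|\,\|\Pi_l\tilde e_i\| \tag{6}
$$

gives $\Pi_l\tilde e_i=0$ for all $l\neq k$. Thus $\tilde e_i(t_0)=\pm e_k(t_0)$.

Conversely, suppose that $\lambda_k-\lambda_l$ is $C^\gamma$ and $\Psi$ is positive definite near $t_0$. If $l=0$, choose there a $C^\beta$ unit vector $e_0$ in the range of $\Pi_0$. Rotate the pair $(e_k,e_l)$ through a small $C^\infty$ angle that is supported in this neighborhood and is nonzero at $t_0$. With the eigenvalues held fixed, the signal covariance changes by $(\lambda_k-\lambda_l)(\tilde\Pi_k-\Pi_k)$, which is small and $C^\gamma$. Subtracting this matrix from $\Psi$ gives a representation whose frame at $t_0$ does not contain $\pm e_k(t_0)$. □

Write $\|x\|_J^2=(m|J|)^{-1}\sum_{t_j\in J}\|x(t_j)\|^2$. The following lemma makes the division quantitative.

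**Lemma 1.** *Let $g$ be a gap, and let Assumptions 1 and 2 hold. If $\|f\|_{C^\gamma},\|s\|_{C^\gamma}\le C_0$ and $\eta=\|fg-s\|_{[0,1]}$, then, with $C$ depending also on $C_0$,*

$$
\int_0^1f^2\le C(\eta^2+m^{-2\gamma})^{1-H/\gamma}.
$$

**Proof.** Put $h=\max(\eta^{1/\gamma},L/m)$, and let $A$ be a large constant. The claim is trivial if $h>1/L$ or $Ah^{1-H/\gamma}>1$. Otherwise partition $(0,1]$ into intervals of a common length $b\in[Ah^{1-H/\gamma},2Ah^{1-H/\gamma}]$, and note that $mb\ge A$. Numbered constants below do not depend on $A$.

Fix one interval $J$, and put $\mu=\sup_J|f|$ and $\eta_J=\|fg-s\|_J$. Suppose that

$$
\mu\ge\max(8C_0b^\gamma,\eta_J). \tag{7}
$$

On $J$, both $f$ and $s$ are within $C_0b^\gamma$ of polynomials of degree $q-1$. By Markov's inequality for derivatives, such a polynomial is at least $5/7$ of its maximum modulus on a subinterval of length $c_1b$. This has two consequences. First, $|f|\ge\mu/2$ on some $J'\subset J$ of length $c_1b$. Second, for large $A$ the norm $\|\cdot\|_J$ is equivalent to the supremum norm on these polynomials. Since $\|s\|_J\le(2L+1)\mu$, it follows that $\sup_J|s|\le C_1\mu$.

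Rescale $J$ to unit length. The functions $f/\mu$ and $s/\mu$ have bounded suprema and, by (7), bounded top-order Hölder constants. Their $C^\gamma$ norms are therefore bounded, and so is that of $s/f$ on the rescaled $J'$. For $a\le mh$ and points in $J'$, we obtain

$$
|\Delta_a^q(s/f)|\le C_2(h/b)^\gamma\le C_2A^{-\gamma}h^H .
$$

Take $A\ge L/c_1$ and apply Assumption 2 on $J'$ to $g=s/f+(fg-s)/f$. This yields

$$
h^H/L\le C_3A^{-\gamma}h^H+C_3\eta_J/\mu .
$$

For $A$ large, $\mu\le C\eta_Jh^{-H}$.

Whether or not (7) holds, we thus have $\mu\le C(h^{\gamma-H}+\eta_Jh^{-H})$. Square this bound, multiply by $b$ and sum over $J$. As $\sum_Jb\eta_J^2=\eta^2\le h^{2\gamma}$, we get $\int f^2\le Ch^{2(\gamma-H)}$. □

**Proof of the upper bound in Theorem 2.** Consider any triple admissible in (4). Let $F(t)$ be the sum of the norms of all the matrices $\Pi_k\tilde\Pi_i\Pi_l$ and $\Pi_k\tilde\Pi_0$ in (2). Each entry of (2) has the form $fg=s+O(\|\Sigma-\tilde\Sigma\|)$ on the grid, with $f$ and $s$ bounded in $C^\gamma$. By Lemma 1,

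$$
\int_0^1F^2\le C\big(\|\Sigma-\tilde\Sigma\|_{[0,1]}^2+m^{-2\gamma}\big)^{1-H/\gamma}. \tag{8}
$$

We claim that $\mathcal L(\tilde P,P)\le C\int F^2$. Let $c_0$ be small. If $\sup F>c_0$, Hölder continuity gives $\int F^2\ge c$, and the claim holds because the loss is bounded.

If $\sup F\le c_0$, then $\sum_i(e_k^T\tilde e_i)^2\ge1-F^2\ge1/2$ for each $k$. By (6), some $\tilde e_i$ is within $CF$ of $\pm e_k$, and different $k$ give different $i$. Hence $\min_G\|\tilde P(t)-P(t)G\|\le CF(t)\le1/2$. The closed sets $\{t:\|\tilde P(t)-P(t)G\|\le1/2\}$, $G\in\mathcal G$, are disjoint and cover $[0,1]$. One of them is therefore the whole interval, which proves the claim.

The true triple is admissible in (4), so the minimizer satisfies $\|\tilde\Sigma-\Sigma\|_{[0,1]}\le2\|\widehat\Sigma-\Sigma\|_{[0,1]}$. Also $E\|\widehat\Sigma-\Sigma\|_{[0,1]}^2\le L/n$. Jensen's inequality applied to (8) completes the proof. □

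## Appendix B: Analysis of the band-pass estimator

We work under the assumptions of Theorem 3 and fix a window $J$. The loss is bounded, so we may assume that $\delta$ is below a small constant, chosen after $K$. Put $\alpha=\min(\beta,1)>H$. We have

$$
h^{\gamma-H}\asymp b^\beta\asymp\delta,\qquad h/b\asymp h^{\varsigma},\qquad \varsigma=1-(\gamma-H)/\beta>0 .
$$

For a scalar sequence $x$, let $\mu_x(d\theta)=|\sum_jx_je^{\mathrm ij\theta}|^2d\theta/(2\pi mb)$. By Parseval's identity,

$$
\|\Delta_a^ix\|_*^2=\int|e^{\mathrm ia\theta}-1|^{2i}\,d\mu_x,\qquad
\langle Tx,x\rangle_*=\mu_x(\mathcal F)-\mu_x(\mathcal F').
$$

The two bands are disjoint and have equal length. Therefore

$$
|\langle Tx,y\rangle_*|\le\|Tx\|_*\|Ty\|_*,\qquad T_{jj}=0,\qquad \sum_{j'}T_{jj'}^2\le K/\ell . \tag{9}
$$

**Lemma 2.** *If $f$ is a polynomial of degree at most $p$ and $x_j=\chi(u_j)f(u_j)s(t_j)$, then $\|Tx\|_*\le Ch^\gamma\|f\|_2\|s\|_{C^\gamma}$.*

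**Proof.** Fix an integer $i\ge\gamma+\gamma/\varsigma$. For $a\le\ell$, the Leibniz rule for differences gives

$$
\|\Delta_a^ix\|_*\le C\|f\|_2\|s\|_{C^\gamma}\sum_{i'=0}^i(h/b)^{i'}h^{\min(i-i',\gamma)}\le Ch^\gamma\|f\|_2\|s\|_{C^\gamma}.
$$

For $a=\lceil\ell/K\rceil$ and $\theta\in\mathcal F$, we have $K^{-2}\le a|\theta|\le2$, so $|e^{\mathrm ia\theta}-1|\ge c$. On $\mathcal F'$ we have $|e^{\mathrm i\theta}-1|\ge1$. Thus $\|Tx\|_*\le C(\|\Delta_a^ix\|_*+\|\Delta_1^ix\|_*)$. □

A bar denotes the average over the grid points in $J$.

**Lemma 3.** *For a gap $g$, put $z_j=\chi(u_j)f(u_j)\{g(t_j)-\bar g\}$. The constant $K$ can be chosen so that:*

(i) *$\|Tz\|_*\le Ch^H\|f\|_{C^\alpha}$ for every $f\in C^\alpha[0,1]$;*

(ii) *$\langle Tz,z\rangle_*\ge ch^{2H}\|f\|_2^2$ for every polynomial $f$ of degree at most $p$.*

**Proof.** In this proof $c,C$ do not depend on $K$, and $o(1)$ refers to $\delta\to0$ with $K$ fixed. Normalize $\|f\|_{C^\alpha}=1$.

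A sample variance is an average of squared pairwise differences, so $\|g-\bar g\|_J\le\max_{a\le mb}v_1(g;J,a)$. Apply Assumption 3 on an interval of length $w(b)$ containing $J$. This gives $\|g-\bar g\|_J\le Lb^H\{w(b)/b\}^{1/2}$.

With $F_j=\chi(u_j)f(u_j)$,

$$
\Delta_az_j=F_j\,\Delta_ag(t_j)+(F_{j+a}-F_j)\{g(t_{j+a})-\bar g\}.
$$

For $a\le8K\ell$, all nonzero terms involve only points of $J$. The second term has norm at most

$$
C\Big(\frac am\Big)^H\Big(\frac a{mb}\Big)^{\alpha-H}\Big(\frac{w(b)}b\Big)^{1/2}=o(1)\Big(\frac am\Big)^H,
$$

because $h/b$ is of the order of a positive power of $\delta$. Assumption 3 bounds the first term, and therefore

$$
\|\Delta_az\|_*\le C(a/m)^H\qquad(a\le8K\ell). \tag{10}
$$

Let $(K\ell)^{-1}\le\theta_0\le1$ and $a_0=\lceil2\pi/\theta_0\rceil$. Since $|\sum_{a\le a_0}\cos a\theta|\le\pi/|\theta|$, the average of $|e^{\mathrm ia\theta}-1|^2$ over $a\le a_0$ is at least one when $|\theta|\ge\theta_0$. By (10),

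$$
\mu_z(|\theta|\ge\theta_0)\le C(m\theta_0)^{-2H}. \tag{11}
$$

Taking $\theta_0=(K\ell)^{-1}$ proves (i) for any fixed $K$.

In (ii), equivalence of norms on polynomials gives $\|f\|_2\asymp1$, and $|f|\ge c$ on a subinterval of $[1/3,2/3]$ of length $c$. The lower bound in Assumption 3 on the corresponding part of $J$ yields $\|\Delta_\ell z\|_*^2\ge ch^{2H}$.

We split this quantity by frequency. For $|\theta|<(K\ell)^{-1}$ we have $|e^{\mathrm i\ell\theta}-1|\le CK^{-1}|e^{\mathrm iK\ell\theta}-1|$. By (10), these frequencies contribute at most $CK^{2H-2}h^{2H}$. By (11), the frequencies $|\theta|>K/\ell$, which include $\mathcal F'$, have mass at most $CK^{-2H}h^{2H}$. Hence

$$
\mu_z(\mathcal F)-\mu_z(\mathcal F')\ge\{c-C(K^{2H-2}+K^{-2H})\}h^{2H}.
$$

Since $0<H<1$, a large $K$ proves (ii). □

Let $x_W=Ey_W$ and $B(W,W')=h^{-2H}\langle Tx_W,x_{W'}\rangle_*$. Write $\mathcal R_t=\mathcal R(P(t))$. By (3), $x_W=z_W+s_W$, where

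$$
z_W=\chi\sum_{k\ne l}\{(\lambda_l-\lambda_k)-(\bar\lambda_l-\bar\lambda_k)\}\Pi_kW\Pi_l,\qquad
s_W=\chi\Big[W,\sum_k\bar\lambda_k\Pi_k+\Psi\Big].
$$

For $k\neq l$ we have $\Pi_kW\Pi_l=\Pi_k(\mathcal R_tW)\Pi_l$. Lemmas 2 and 3(i), applied entrywise, give

$$
\|Tx_W\|_*\le Ch^H\big\{\|u\mapsto\mathcal R_{t_*+bu}W(u)\|_{C^\alpha}+\delta\|W\|_2\big\}\le Ch^H\|W\|_2 . \tag{12}
$$

Let $z_W^0$ be $z_W$ with the projections frozen at $t_*$, and set $B_0(W,W')=h^{-2H}\langle Tz_W^0,z_{W'}^0\rangle_*$. Freezing changes each $\Pi_kW\Pi_l$ by at most $Cb^\alpha\|W\|_2$ in $C^\alpha$. The frozen blocks are mutually orthogonal, so Lemma 3(ii) applies to each separately. Together with (9), this gives

$$
\|B-B_0\|_{\rm op}\le C(b^\alpha+\delta),\qquad B_0(W,W)\ge c\|\mathcal R_{t_*}W\|_2^2 . \tag{13}
$$

The form $B_0$ depends on its arguments only through their images under $\mathcal R_{t_*}$.

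**Lemma 4.** *Let $\zeta=\|\widehat B-B\|_{\rm op}$ and $\kappa=2+1/\beta$. Then $\|\zeta\|_{L^\kappa}\le C\delta$.*

**Proof.** The inequalities of Burkholder (1973) and Minkowski give $\|\sum d_j\|_{L^\kappa}^2\le C\sum\|d_j\|_{L^\kappa}^2$ for martingale differences $d_j$. Take $W,W'$ in a fixed orthonormal basis of $\mathcal W$. The errors $\xi_W(j)=y_W(j)-x_W(j)$ are centered and independent over $j$, and this inequality bounds their $L^\kappa$ norms by $Cn^{-1/2}$. With (12), it also gives

$$
\|\langle Tx_W,\xi_{W'}\rangle_*\|_{L^\kappa}\le Ch^H(Nb)^{-1/2}.
$$

Since $T_{jj}=0$, the term $\langle T\xi_W,\xi_{W'}\rangle_*$ splits into sums over $j'<j$ and $j'>j$. Apply the inequality twice to each sum and use (9):

$$
\|\langle T\xi_W,\xi_{W'}\rangle_*\|_{L^\kappa}\le\frac C{nmb}\Big(\frac{mb}\ell\Big)^{1/2}=\frac C{N\sqrt{bh}} .
$$

After multiplication by $h^{-2H}$, the two bounds are of orders $\delta(N\delta^{\rho_1})^{-1/2}$ and $\delta(N\delta^{\rho_2})^{-1}$. Both are at most $\delta$ by (5). □

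**Lemma 5.** *If $r\ne d-1$, any two frames satisfy $\min_G\|\tilde P-PG\|\le C\|\mathcal R(\tilde P)-\mathcal R(P)\|_{\rm op}$.*

**Proof.** We may assume that the norm $\eta$ on the right is small. Let $x$ be a column of $\tilde P$. Since $\mathcal R(\tilde P)xx^T=0$, we have $\|\Pi_kx\|\|\Pi_lx\|\le\eta$ for $k\ne l$. Thus $x$ is within $C\eta$ of the range of a single $\Pi_k$.

Suppose that $k=0$. Choose a unit vector $y\perp x$ in the range of $\Pi_0$, and let $W=xy^T+yx^T$. Then $\|\mathcal R(P)W\|\le C\eta$, whereas $\mathcal R(\tilde P)W=W$. This is impossible for small $\eta$. Each column is therefore within $C\eta$ of some $\pm e_k$, and orthogonality makes these indices distinct. □

**Proof of the upper bound in Theorem 3.** Suppose that $\zeta\le c_0$, a small constant. The argument on this event is deterministic, so the dependence of $V$ on the data causes no difficulty.

On constants, $B_0$ has kernel $\mathcal K(P(t_*))$, and its other eigenvalues are at least $c$. By (13) and the Davis–Kahan theorem, the projection $\mathcal P_V$ onto $V$ satisfies

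$$
\sup_{t\in \bar J}\|\mathcal P_V-\mathcal R_t\|_{\rm op}\le C(c_0+b^\alpha+\delta)\le1/2 .
$$

Hence $\mathcal R_t$ maps $V$ bijectively onto $\mathcal K(P(t))^\perp$, with bounded inverse. By (13), also $\widehat B(F,F)\ge c\|F\|_2^2$ for $V$-valued $F\in\mathcal W$.

For $U\in V^\perp$ with $\|U\|\le1$, define

$$
F_U(t)=(\mathcal P_V\mathcal R_t|_V)^{-1}\mathcal P_V\mathcal R_tU .
$$

This is the unique element of $V$ with $\mathcal R_t\{U-F_U(t)\}=0$, and it is bounded in $C^\beta(\bar J)$. Let $F^\circ$ be its Taylor polynomial of degree $p$ at $t_*$, written in the variable $u$. As a function of $u$, the remainder has $C^\alpha$ norm at most $Cb^\beta$. By (12), $\|Tx_{U-F^\circ}\|_*\le Ch^H\delta$.

Take $F=\widehat F_U-F^\circ$ in Step 2 of the algorithm. Using (9) and (12),

$$
c\|F\|_2^2\le\widehat B(F,F)=\widehat B(U-F^\circ,F)\le C(\delta+\zeta)\|F\|_2 .
$$

It follows that $\sup_{t\in J}\|\widehat F_U(u)-F_U(t)\|\le C(\delta+\zeta)$. The kernels of $\widehat{\mathcal R}_t$ and $\mathcal R_t$ are the graphs over $V^\perp$ of $-\widehat F_U(u)$ and $-F_U(t)$, so the same bound holds for $\|\widehat{\mathcal R}_t-\mathcal R_t\|_{\rm op}$. Step 3 and Lemma 5 now give

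$$
\sup_{t\in J}\min_G\|\check P(t)-P(t)G\|\le C(\delta+\zeta). \tag{14}
$$

Suppose that $\zeta\le c_0$ on every window. The frame moves by at most $Cb^\alpha$ on a window, while distinct elements of $P(t)\mathcal G$ are at distance at least two. For small $c_0$ and $\delta$, induction over the windows shows that Step 4 realizes (14) with a single $G$. The expected loss on this event is at most $C\sum_Jb\,E(\delta+\zeta_J)^2\le C\delta^2$.

By Lemma 4 and Markov's inequality, the complementary event has probability at most $Cb^{-1}\delta^\kappa\le C\delta^2$. □

## Appendix C: Construction of least favorable models

Constants in this appendix do not depend on $L$. Let $\phi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(0,1/(q+2))$ and equal to one on the middle third of that interval. Let $Q$ be a large multiple of $3(q+2)$, and put $h_\nu=Q^\nu/m$. The *levels* are the integers $\nu\ge1$ with $h_\nu\le1$. For signs $\xi_{\nu i}=\pm1$, define

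$$
\psi_\nu(t)=\sum_{i\ge0}\xi_{\nu i}\phi(t/h_\nu-i),\qquad
\lambda_k=3+\sum_{\nu\equiv k\ ({\rm mod}\ r)}\omega_\nu\psi_\nu . \tag{15}
$$

The amplitudes are $\omega_\nu=h_\nu^H$ if $H>0$, and $\omega_\nu=Q^{(\nu-r)/2}1\{\nu\le r\}$ if $H=0$. For large $Q$ they sum to at most two, so $1\le\lambda_k\le5$.

**Lemma 6.** *For $Q$ and then $L$ sufficiently large, every choice of signs in (15) satisfies Assumption 2. If $0<H<1$, it also satisfies Assumption 3.*

**Proof.** A gap $g$ is a constant plus a sum of terms $\pm\omega_\nu\psi_\nu$ over one or two residue classes modulo $r$. Fix a level $\nu$ that occurs in it with $\omega_\nu>0$, and put $a_\nu=Q^\nu/(q+2)$. Consider either $(i,a)=(q,a_\nu)$ or, when $0<H<1$, $i=1$ and $a\in[a_\nu,2a_\nu]$.

For a fixed positive fraction of the grid points in each period of length $h_\nu$, we have $|\psi_\nu(t_j)|=1$, while $t_{j+a},\dots,t_{j+ia}$ lie in the same period and outside the support of $\psi_\nu$. At these points, level $\nu$ contributes $\pm\omega_\nu$ to $\Delta_a^ig$. A level $\nu'<\nu$ contributes at most $2^q\omega_{\nu'}$, and a level $\nu'>\nu$ at most $C\omega_{\nu'}Q^{-i(\nu'-\nu)}$, with $C$ independent of $Q$.

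Successive nonzero amplitudes have ratio $Q^H$ or $Q^{1/2}$, and $i$ exceeds this exponent. For large $Q$, the other levels therefore contribute at most $\omega_\nu/2$ in total. Hence

$$
v_i(g;J,a)\ge c\,\omega_\nu\qquad\text{whenever }|J|\ge3h_\nu . \tag{16}
$$

For Assumption 2, apply (16) with a level satisfying $Q^{-r}h<h_\nu\le h$ if $H>0$, and with a level $\nu\le r$ if $H=0$.

For Assumption 3 at lag $a$, choose a level with $a\le a_\nu<Q^ra$ and an integer $s\le2Q^r$ with $sa\in[a_\nu,2a_\nu]$. For large $L$ we have $w(a/m)\ge3h_\nu$. The lower bound follows from (16) and $v_1(g;J,sa)\le s\,v_1(g;J,a)$. The upper bound follows from $\sum_\nu h_\nu^H\min(1,x/h_\nu)\le Cx^H$. □

**The hypotheses.** For Theorem 3, take $\delta$ from (5). For Theorem 2, take

$$
\delta=\max\{m^{-(\gamma-H)},n^{-(\gamma-H)/(2\gamma)}\}.
$$

Let $\nu_*\ge0$ be the largest integer with $h_{\nu_*}\le\delta^{1/(\gamma-H)}$. Put $h=h_{\nu_*}\asymp\delta^{1/(\gamma-H)}$ and $b=1/\lceil\delta^{-1/\beta}\rceil$, so that $h\le2b$.

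Split $\lambda_k=\lambda_k^{\rm c}+\lambda_k^{\rm f}$, where the fine part $\lambda_k^{\rm f}$ contains the levels $\nu\le\nu_*$. Fix all other signs at $+1$. Then $|\lambda_k^{\rm f}|\le Ch^H$, and $\lambda_k^{\rm f}=0$ if $\delta=m^{-(\gamma-H)}$.

Let $P_0$ consist of the first $r$ coordinate vectors. For $\tau\in\{0,1\}^{1/b}$ and a small constant $\epsilon$, obtain $P_\tau(t)$ by rotating $P_0$ in the first two coordinates through the angle

$$
\epsilon\delta\sum_{z=0}^{1/b-1}\tau_z\,\phi(t/b-z).
$$

Write $\Pi_k^\tau$ for the corresponding projections, and set $\Psi_\tau=I_d-\sum_{k=1}^r\lambda_k^{\rm c}(\Pi_k^\tau-\Pi_k^0)$. The observed covariance is then

$$
\Sigma_\tau=I_d+\sum_{k=1}^r\lambda_k^{\rm c}\Pi_k^0+\sum_{k=1}^r\lambda_k^{\rm f}\Pi_k^\tau . \tag{17}
$$

The $i$th derivative of $\Pi_k^\tau-\Pi_k^0$ is bounded by $C_i\epsilon\delta b^{-i}$. Its product with $\omega_\nu\psi_\nu$ thus has $C^\gamma$ norm at most $C\epsilon\delta\omega_\nu\min(h_\nu,b)^{-\gamma}$. Summing over $\nu>\nu_*$ and adding the constant term gives

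$$
\|\Psi_\tau-I_d\|_{C^\gamma}\le C\epsilon\delta(h^{H-\gamma}+b^{-\gamma})\le C\epsilon .
$$

Similarly $\|P_\tau\|_{C^\beta}\le C$. By Lemma 6, Gaussian models with these covariances belong to the required classes when $\epsilon$ is small and $L\ge L_0$.

The loss dominates $\int\operatorname{dist}^2(\widehat P,P)$, where $\operatorname{dist}(P,P')=\min_G\|P-P'G\|$ is a pseudometric. On the $z$th window, $P_\tau$ depends only on $\tau_z$. Its two possible values have integrated squared distance at least $c\epsilon^2\delta^2b$.

**Proof of the lower bound in Theorem 2.** Set all signs to $+1$. Let $\sigma=0,1$ label $\tau=(0,\dots,0)$ and $\tau=(1,\dots,1)$, and put $D_j=\Sigma_1(t_j)-\Sigma_0(t_j)$. By (17), either all $D_j$ vanish or $\|D_j\|\le C\epsilon\delta h^H\le C\epsilon n^{-1/2}$.

Let $\eta=c_1n^{-1/2}$ with $c_1$ small, and choose $\epsilon$ so that $\|D_j\|\le\eta/2$. Generate each subject as

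$$
X(t_j)=\Big(\frac{I_d}4+\frac{D_j}{2\eta}\Big)^{1/2}Z^++\Big(\frac{I_d}4-\frac{D_j}{2\eta}\Big)^{1/2}Z^-+Y_j ,
$$

where $Z^\pm\sim N(0,(1\pm\sigma\eta)I_d)$ and $Y_j\sim N(0,\Sigma_0(t_j)-I_d/2)$ are all independent. Then $X(t_j)$ has covariance $\Sigma_\sigma(t_j)$. Moreover, $Y_j$ can be written as the signal of hypothesis $\sigma$ plus an independent Gaussian vector with positive definite covariance $\Psi_\sigma(t_j)-I_d/2-\sigma D_j$. Signal and noise are then independent processes.

The map from $(Z^+,Z^-,Y)$ to the data does not depend on $\sigma$. The Kullback–Leibler divergence between the two experiments is therefore at most $Cn\eta^2=Cc_1^2$. For small $c_1$ their total variation distance is at most $1/2$. The frames are at integrated squared distance at least $c\epsilon^2\delta^2$, so the two-point bound (Tsybakov, 2009, Chapter 2) gives risk at least $c\delta^2$. □

The elbow in Theorem 3 comes from randomizing the fine signs.

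**Lemma 7.** *Let $\xi$ take finitely many values. Under hypothesis $\sigma\in\{0,1\}$ and given $\xi$, observe $n_0$ independent centered Gaussian vectors with covariances $\Gamma_i(\xi)+\sigma D_i(\xi)$ lying between $I_d/2$ and $7I_d$. Suppose that, for some $\eta,\varrho\in(0,1]$ and all $\xi,\xi'$,*

$$
\|\Gamma_i(\xi)-\Gamma_i(\xi')\|\le C\eta,\qquad \|D_i(\xi)\|\le C\eta\varrho,\qquad ED_i(\xi)=0 .
$$

*With $S=n_0\eta^2$, the squared Hellinger distance between the two marginal laws is at most $C\varrho^2\min(S,S^2)$.*

**Proof.** Given $\xi$, the Kullback–Leibler divergence is at most $C\varrho^2S$. By convexity, this also bounds the squared Hellinger distance between the mixtures. It remains to treat $S\le c_0$ for a small constant $c_0$, in which case $\eta^2\le S\le c_0$.

Let $p_{\sigma,\xi}$ be the conditional densities, defined for all $\sigma\in[0,1]$, and let $p_\sigma=Ep_{\sigma,\xi}$. Let $p_*$ be the centered product Gaussian density with precision matrices $\Omega_i=E\Gamma_i^{-1}$. By Jensen's inequality,

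$$
p_0\ge\exp(E\log p_{0,\xi})=p_*\exp\Big\{\frac12\sum_i(E\log\det\Gamma_i^{-1}-\log\det\Omega_i)\Big\}\ge p_*e^{-CS}.
$$

The last step holds because the linear term in the expansion of $\log\det$ about $\Omega_i$ has mean zero. The squared Hellinger distance is therefore at most $C\int(p_1-p_0)^2/p_*$.

Put $R_i=\Omega_i^{1/2}(\Gamma_i+\sigma D_i)\Omega_i^{1/2}-I_d$, so that $\|R_i\|\le C\eta$. Define $R_i'$ in the same way from $\sigma'$ and an independent copy $\xi'$. Gaussian integration gives

$$
\int\frac{p_{\sigma,\xi}\,p_{\sigma',\xi'}}{p_*}=\prod_i\det(I_d-R_iR_i')^{-1/2}=e^{A},\qquad
A=\frac12\sum_i\sum_{s\ge1}\frac{\operatorname{tr}\{(R_iR_i')^s\}}s .
$$

Consequently, with subscripts denoting derivatives,

$$
\int\frac{(p_1-p_0)^2}{p_*}=\int_0^1\!\!\int_0^1E\{(A_{\sigma\sigma'}+A_\sigma A_{\sigma'})e^A\}\,d\sigma\,d\sigma' .
$$

The series gives $|A|\le CS$, $|A_\sigma|+|A_{\sigma'}|\le CS\varrho$, and

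$$
A_{\sigma\sigma'}=\frac12\sum_i\operatorname{tr}\{\Omega_iD_i(\xi)\Omega_iD_i(\xi')\}+O(S\eta^2\varrho^2).
$$

The displayed sum is $O(S\varrho^2)$ and has mean zero. Since $e^A=1+O(S)$ and $\eta^2\le S$, the integrand is $O(S^2\varrho^2)$. □

**Proof of the lower bound in Theorem 3.** Make the fine signs independent and uniform. The target $P_\tau$ does not depend on them. Each fine bump lies within one block $[ih,(i+1)h)$, so the blocks remain independent after mixing.

Changing one coordinate of $\tau$ affects at most $Cb/h$ blocks, each containing at most $Nh$ observations. By (17), Lemma 7 applies to each block with $\eta=h^H$ and $\varrho=\epsilon\delta$. Squared Hellinger distance is subadditive over products. Between neighboring mixtures it is therefore at most

$$
C\epsilon^2\delta^2\,\frac bh\min\{Nh^{2H+1},N^2h^{4H+2}\}\le C\epsilon^2\min\{N\delta^{\rho_1},(N\delta^{\rho_2})^2\}.
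$$

If $\delta=m^{-(\gamma-H)}$, the mixtures coincide. Otherwise (5) shows that the last minimum is at most one. For small $\epsilon$, neighboring mixtures thus have total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the average risk below by a constant times the sum of the $1/b$ squared window separations. This sum is at least $c\epsilon^2\delta^2$. □

## Appendix D: Fractional eigenvalue paths

**Proof of Proposition 1.** With probability at least $1-\epsilon/2$, the $C^{3H/4}$ norm of $Z$ is at most a constant depending on $\epsilon$. Call this event $\mathcal E$. On it the $\lambda_k$ are bounded.

Write $h=a/m$. It suffices to show that $v_i(g;J,a)\asymp h^H$ for $i\in\{1,q\}$, simultaneously for all small $h$ and all intervals with $|J|=w(h)$. Longer intervals are handled by packing them with disjoint such intervals for the lower bound, and by covering them with half-overlapping ones for the upper bound. Assumption 2 then follows because $w(h)\le h^{1-H/\gamma}$ for small $h$.

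Fix a unit vector $x\in\mathbb R^r$. The sequence $h^{-H}\Delta_a^ix^TZ(t_j)$ is stationary and Gaussian, with a variance $\sigma_i^2>0$ that does not depend on $h$. Its covariance at distance $s$ is at most $C(1+s/a)^{-\vartheta}$ in modulus, where $\vartheta=\min(1/2,2-2H)$. Its covariance matrix over $J$ thus has operator norm at most $Cm|J|(h/|J|)^\vartheta$. Gaussian concentration of the Euclidean norm gives, for any fixed $\eta>0$ and small $h$,

$$
\Pr\{|h^{-H}v_i(x^TZ;J,a)-\sigma_i|>\eta\}\le2\exp\{-c(|J|/h)^\vartheta\}. \tag{18}
$$

For $h\in(2^{-\nu-1},2^{-\nu}]$, round $a$ and the end indices of $J$ to multiples of $\lceil m2^{-4\nu}\rceil$. This leaves at most $C2^{12\nu}$ cases. On $\mathcal E$, rounding changes each normalized difference by $O(h^{2H})$. It also adds or removes a fraction $O(h^3)$ of the terms, each of which has square $O(h^{-H/2})$. Its effect on $h^{-H}v_i$ is therefore $o(1)$.

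Apply (18) to the rounded cases and to a fixed finite net of vectors $x$. The total failure probability over $\nu\ge\nu_0$ is at most

$$
C\sum_{\nu\ge\nu_0}2^{12\nu}\exp(-ce^{c\sqrt\nu}),
$$

which is below $\epsilon/2$ for large $\nu_0$. Since $v_i(x^TZ;J,a)$ is a seminorm in $x$, a sufficiently fine net and a small $\eta$ give $v_i(x^TZ;J,a)\asymp h^H\|x\|$ for all $x$.

Finally, each gap equals $\varphi(Z)$ for a function $\varphi$ whose gradient is nowhere zero. On $\mathcal E$, the norm of $\nabla\varphi(Z)$ is bounded above and below. For any fixed $t_*\in J$,

$$
\Delta_a^ig=\nabla\varphi(Z(t_*))^T\Delta_a^iZ+O\{(h\,w(h))^{3H/4}\}
$$

throughout $J$. The remainder is $o(h^H)$, which proves the claim. □
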